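# A short proof of edge and bulk universality for free fermions in a smooth $d$-dimensional trap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the universal edge and bulk limits, predicted by Dean, Le Doussal, Majumdar and Schehr, for the ground state kernel of $N$ free fermions in a $d$-dimensional trap. The potential $V$ is locally bounded and confining, and at large distance it is $C^2$ with Hessian $o(|\nabla V|^{4/3})$. This covers all powers $r^p$ with $p>0$ and requires no symmetry. The main observation is that any superposition of occupied orbitals extends to a solution of a single elliptic equation in $d+1$ dimensions. This makes the rescaled kernels equicontinuous, and the resolvent identity then identifies their limit. The convergence is locally uniform. No rate is obtained.

---

Ultracold Fermi gases can be held in optical traps with negligible interactions [1]. The Pauli principle still correlates the atoms, and one may ask how much these correlations depend on the trap. In one dimension, random matrix theory gives the answer. The ground state in a harmonic well has the statistics of the Gaussian Unitary Ensemble, with the sine kernel in the bulk and the Airy kernel at the edge [2]. The same kernels appear in other smooth traps [3].

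For $d>1$, the local density approximation describes the bulk but not the edge. Kohn and Mattsson found the edge density in $d=3$ [4]. Dean, Le Doussal, Majumdar and Schehr obtained the whole edge kernel in every dimension, from a formal short time expansion of the propagator [5, 6]. Hanin, Zelditch and Zhou proved related asymptotics for single levels of the harmonic oscillator [7]. Deleporte and Lambert proved universality for $C^\infty$ potentials in the limit $\hbar\to0$, with error bounds, using Fourier integral operators and stationary phase [8]. They also note that the heat kernel approach can be made rigorous with a Tauberian theorem.

A softer method is due to Borodin and Olshanski [9]: if the rescaled operators converge, so do their spectral projectors. Bornemann applied it to differential operators in one dimension [10]; see also [11]. In the continuum it gives only strong convergence of operators, which does not imply convergence of the density or of the correlation functions. Bornemann identified the missing ingredient as a local bound on the kernel and its gradient, and cautioned that proving it might be no easier than the original problem [10, Remark 1.2].

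In this Letter we show that, for Schrödinger operators in any dimension, this bound follows in a few lines by adding one coordinate. The resulting proof uses no approximation of a propagator or of eigenfunctions, and no Tauberian theorem. It needs the rescaled potential only on bounded sets. The extra coordinate is the "ghost dimension" of unique continuation theory [12, 13], used here for an upper bound. In one dimension, local bounds on the spectral function go back to Marchenko [14].

We first state the results. Let $V$ be locally bounded on $\mathbb R^d$, with $V\to+\infty$ at infinity. The Hamiltonian $\hat H=-\frac{\hbar^2}{2m}\nabla^2+V$ then has an orthonormal eigenbasis $\psi_k$, with energies $\epsilon_1\le\epsilon_2\le\cdots\to\infty$ [15, Theorem XIII.67]. We take as ground state the Slater determinant of $\psi_1,\dots,\psi_N$, with Fermi energy $\mu=\epsilon_N$. If this level is degenerate, any orthonormal choice within it is allowed. The $n$-point correlation function is $\det_{i,j\le n}K_\mu(\mathbf x_i,\mathbf x_j)$ (Supplement I), where

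$$K_\mu(\mathbf x,\mathbf y)=\sum_{k\le N}\psi_k(\mathbf x)\psi_k^*(\mathbf y). \tag{1}$$

In particular, the normalized density is $\rho_N(\mathbf x)=K_\mu(\mathbf x,\mathbf x)/N$.

We call the trap *smooth* if, outside some ball, $V$ is $C^2$, $\nabla V\neq0$, and

$$\frac{\|\operatorname{Hess}V(\mathbf x)\|}{|\nabla V(\mathbf x)|^{4/3}}\to0\qquad\text{as }|\mathbf x|\to\infty. \tag{2}$$

This is a precise form of the assumption made in the supplement of [5], that $V\sim r^p$ with no other scale. Indeed, if $V=V(r)$ with $V'\asymp r^{p-1}$ and $V''=O(r^{p-2})$, the ratio is $O(r^{-(p+2)/3})$, which tends to zero for every $p>0$. Anisotropic harmonic traps, and traps equal to $\log r$ or $e^r$ at large $r$, are also smooth. The two local length scales are

$$w(\mathbf x)=\left(\frac{\hbar^2}{2m|\nabla V(\mathbf x)|}\right)^{1/3},\qquad \ell(\mathbf x)=\frac{2\hbar}{\sqrt{2m|\mu-V(\mathbf x)|}}. \tag{3}$$

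**Theorem.** *Let the trap be smooth and let $N\to\infty$. The following limits hold uniformly for $\mathbf a,\mathbf b$ in bounded sets.*

*(i) Edge. Choose any points $\mathbf r_{\rm edge}$ with $V(\mathbf r_{\rm edge})=\mu$. Put $w_N=w(\mathbf r_{\rm edge})$, let $\mathbf n$ be the unit vector along $\nabla V(\mathbf r_{\rm edge})$, and write $a_n=\mathbf a\cdot\mathbf n$. Then*

$$w_N^d\,K_\mu(\mathbf r_{\rm edge}+w_N\mathbf a,\ \mathbf r_{\rm edge}+w_N\mathbf b)=\mathcal K_{\rm edge}(\mathbf a,\mathbf b)+o(1), \tag{4}$$

*where, with $\mathrm{Ai}_1(z)=\int_z^\infty \mathrm{Ai}(u)\,du$,*

$$\mathcal K_{\rm edge}(\mathbf a,\mathbf b)=\int\frac{d^dq}{(2\pi)^d}\,e^{-i\mathbf q\cdot(\mathbf a-\mathbf b)}\,\mathrm{Ai}_1\!\left(2^{2/3}q^2+\frac{a_n+b_n}{2^{1/3}}\right). \tag{5}$$

*In particular $Nw_N^d\,\rho_N(\mathbf r_{\rm edge}+w_N\mathbf a)=F_d(a_n)+o(1)$, where*

$$F_d(z)=\frac{1}{\Gamma(\frac d2+1)\,2^{4d/3}\pi^{d/2}}\int_0^\infty u^{d/2}\,\mathrm{Ai}(u+2^{2/3}z)\,du. \tag{6}$$

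*For $V=\frac12m\omega^2r^2$, the same limits hold with the explicit values*

$$|\mathbf r_{\rm edge}|=\frac{\sqrt{2\nu}}{\alpha},\qquad w_N=\frac{\nu^{-1/6}}{\alpha\sqrt2},\qquad\text{where }\ \nu=(d!\,N)^{1/d},\quad \alpha=\sqrt{m\omega/\hbar}. \tag{7}$$

*(ii) Bulk. Choose points $\mathbf x=\mathbf x_N$ which either stay bounded, or tend to infinity with $\ell(\mathbf x)/w(\mathbf x)\to0$. Put $\ell=\ell(\mathbf x)$. If $V(\mathbf x)<\mu$, then*

$$\ell^d\,K_\mu(\mathbf x+\ell\mathbf a,\ \mathbf x+\ell\mathbf b)\to\frac{J_{d/2}(2|\mathbf a-\mathbf b|)}{(\pi|\mathbf a-\mathbf b|)^{d/2}}, \tag{8}$$

*and in particular*

$$\rho_N(\mathbf x)=\frac{1+o(1)}{N}\left(\frac{m}{2\pi\hbar^2}\right)^{d/2}\frac{[\mu-V(\mathbf x)]^{d/2}}{\Gamma(\frac d2+1)}. \tag{9}$$

*If instead $V(\mathbf x)>\mu$, the left side of (8) tends to zero.*

Taking determinants gives the limits of all $n$-point functions. For $V=r^p$, part (ii) applies throughout the region $V\le(1-\varepsilon)\mu$, for any fixed $\varepsilon>0$.

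For the proof we use units with $\hbar^2/2m=1$. Given a center $\mathbf x$ and a length $\xi$, the orthonormal functions $\phi_k(\mathbf a)=\xi^{d/2}\psi_k(\mathbf x+\xi\mathbf a)$ are the eigenfunctions of

$$H_N=-\nabla^2+W_N,\qquad W_N(\mathbf a)=\xi^2\,[V(\mathbf x+\xi\mathbf a)-\mu]. \tag{10}$$

Their eigenvalues $\lambda_k=\xi^2(\epsilon_k-\mu)$ are $\le0$ for the occupied orbitals and $\ge0$ for the empty ones. The projector $P_N$ on the occupied orbitals has kernel

$$\mathcal K_N(\mathbf a,\mathbf b)=\sum_{\rm occ}\phi_k(\mathbf a)\phi_k^*(\mathbf b)=\xi^d\,K_\mu(\mathbf x+\xi\mathbf a,\ \mathbf x+\xi\mathbf b).$$

Both parts of the theorem follow from one statement. We write $\theta$ for the Heaviside function.

**Proposition.** *Let $H_N$ be self-adjoint operators on $L^2(\mathbb R^d)$ that act as $-\nabla^2+W_N$ on $C_c^\infty$, with $W_N$ real and locally bounded. Let each have an orthonormal eigenbasis $\phi_k$ in which finitely many orbitals are occupied, with $\lambda_k\le0$ for these and $\lambda_k\ge0$ for the others. Assume that:*

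* *$W_N\to W$ uniformly on compact sets;*
* *$H=-\nabla^2+W$ is essentially self-adjoint on $C_c^\infty$, and $0$ is not an eigenvalue of its closure;*
* *the projector $P=\theta(-H)$ has a continuous kernel $\mathcal K$.*

*Then $\mathcal K_N\to\mathcal K$ uniformly on compact sets.*

*Proof. Step 1: the kernels are equicontinuous.* The lowest $\lambda_k$ typically tends to $-\infty$, so we need a bound that does not depend on the depth of the Fermi sea. For coefficients with $\sum|c_k|^2=1$, set

$$v(\mathbf a,s)=\sum_{\rm occ}c_k\,\phi_k(\mathbf a)\cos\!\big(s\sqrt{-\lambda_k}\big),\qquad s\in\mathbb R. \tag{11}$$

On the $k$th term, $\nabla^2$ acts as $W_N-\lambda_k$ and $\partial_s^2$ acts as $\lambda_k$. The energies cancel, and

$$(\nabla^2+\partial_s^2)\,v=W_N\,v. \tag{12}$$

Since $\lambda_k\le0$, the cosines are bounded by one, and orthonormality gives $\int|v(\mathbf a,s)|^2d\mathbf a\le1$ for every $s$. So $v$ has $L^2$ norm at most $\sqrt2$ on any unit ball of $\mathbb R^{d+1}$.

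The standard interior estimate for (12), proved in Supplement II, now bounds $v$ and its gradient at the center of the ball. Taking the center at $(\mathbf a,0)$ gives

$$\Big|\sum_{\rm occ} c_k\phi_k(\mathbf a)\Big|+\Big|\sum_{\rm occ} c_k\nabla\phi_k(\mathbf a)\Big|\le C.$$

Here $C$ depends only on $d$ and on a bound for $|W_N|$ within distance one of $\mathbf a$. It is therefore uniform in $N$ and in $\mathbf a$ on compact sets. Optimizing over the $c_k$,

$$\sum_{\rm occ}|\phi_k(\mathbf a)|^2\le C^2,\qquad \sum_{\rm occ}|\partial_j\phi_k(\mathbf a)|^2\le C^2\quad(j=1,\dots,d). \tag{13}$$

By the Cauchy–Schwarz inequality, $\mathcal K_N$ and its first derivatives are bounded on compact sets, uniformly in $N$.

*Step 2: the projectors converge strongly.* This is the textbook argument [15, Sec. VIII.7] on which [9, 10] rest. For $g\in C_c^\infty$,

$$(H_N\pm i)^{-1}(H\pm i)g-g=(H_N\pm i)^{-1}(W-W_N)g\to0\quad\text{in }L^2.$$

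The vectors $(H\pm i)g$ are dense, by essential self-adjointness, so $(H_N\pm i)^{-1}\to(H\pm i)^{-1}$ strongly. By the Stone–Weierstrass theorem, every continuous $f$ of compact support is a uniform limit of polynomials in $(\lambda\pm i)^{-1}$. Hence $f(H_N)\to f(H)$ strongly for all such $f$.

Suppose also that $f$ vanishes near $0$. Then $f_-(\lambda)=\theta(-\lambda)f(\lambda)$ is continuous, and $P_Nf(H_N)=f_-(H_N)$. So for every $g\in L^2$,

$$P_Nf(H)g=f_-(H_N)g+P_N[f(H)-f(H_N)]g\ \to\ f_-(H)g=Pf(H)g.$$

The vectors $f(H)g$ are dense because $0$ is not an eigenvalue of $H$. Thus $P_N\to P$ strongly.

*Step 3: conclusion.* By Step 1 and the Arzelà–Ascoli theorem, every subsequence of $\mathcal K_N$ has a further subsequence that converges uniformly on compact sets. By Step 2, its limit has the same integral as $\mathcal K$ against every product $h^*(\mathbf a)g(\mathbf b)$ of test functions. The limit is therefore $\mathcal K$. ∎

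It remains to compute $W$ and $\mathcal K$. We begin with the harmonic trap, for which $V=\alpha^4r^2$ in our units.

*Bulk kernel and global density.* Take $\xi=\ell=2/\sqrt{|\mu-V(\mathbf x)|}$. For $V(\mathbf x)<\mu$,

$$W_N(\mathbf a)=-4+\ell^2\,[V(\mathbf x+\ell\mathbf a)-V(\mathbf x)]. \tag{14}$$

In the harmonic trap the last term is $O(1/\mu)$ when $V(\mathbf x)\le(1-\varepsilon)\mu$. Whenever this term tends to zero uniformly on compact sets, the limit operator is $H=-\nabla^2-4$.

In Fourier space, $H$ is multiplication by $q^2-4$. It is essentially self-adjoint on $C_c^\infty$, has no eigenvalues, and $\theta(-H)$ has the kernel

$$\int_{|\mathbf q|<2}\frac{d^dq}{(2\pi)^d}\,e^{i\mathbf q\cdot(\mathbf a-\mathbf b)}=\frac{J_{d/2}(2|\mathbf a-\mathbf b|)}{(\pi|\mathbf a-\mathbf b|)^{d/2}}.$$

The Proposition gives (8). On the diagonal this kernel equals $1/[\pi^{d/2}\Gamma(\frac d2+1)]$, which gives (9). For $V(\mathbf x)>\mu$, the constant $-4$ becomes $+4$, and $\theta(-H)=0$.

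*Edge kernel and edge density.* In the harmonic trap $\mu=2\alpha^2(j+d/2)$, where $j$ labels the last occupied shell. Counting states gives

$$j(j+1)\cdots(j+d-1)<d!\,N\le(j+1)\cdots(j+d),$$

so $j\le\nu\le j+d$. In particular $\mu=\hbar\omega\,[\nu+O(1)]$. With the center and length in (7), and $\mathbf n$ the radial direction, formula (10) becomes exactly

$$W_N(\mathbf a)=a_n+\frac{|\mathbf a|^2}{4\nu^{2/3}}+\frac{\nu-j-d/2}{\nu^{1/3}}\ \to\ a_n. \tag{15}$$

If $\mathbf n$ depends on $N$, we rotate the coordinates so that it does not.

The limit operator $H=-\nabla^2+a_n$ describes a particle in a uniform field. In Supplement III we show that it satisfies the hypotheses of the Proposition, and that the kernel of $\theta(-H)$ is (5). Hence (4) holds whenever $W_N\to a_n$ uniformly on compact sets. Setting $\mathbf a=\mathbf b$ gives (6) (Supplement IV).

*General potential.* Condition (2) makes the trap linear on the scale $w$. Precisely, with $\mathbf n=\nabla V(\mathbf x)/|\nabla V(\mathbf x)|$,

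$$w(\mathbf x)^2\,\big[V(\mathbf x+w(\mathbf x)\mathbf a)-V(\mathbf x)\big]=a_n+o(1)\qquad\text{as }|\mathbf x|\to\infty, \tag{16}$$

uniformly for bounded $\mathbf a$ (Supplement V).

At the edge, $V(\mathbf r_{\rm edge})=\mu\to\infty$ forces $|\mathbf r_{\rm edge}|\to\infty$, since $V$ is locally bounded. Then (16) says that $W_N\to a_n$, which proves (i).

In the bulk, we must check that the last term of (14) tends to zero. If $\mathbf x$ stays bounded, this holds because $\ell\to0$ and $V$ is locally bounded. If $|\mathbf x|\to\infty$, then (16), applied at $(\ell/w)\mathbf a$, shows that the term is $O(\ell^2/w^2)$. This proves (ii) and completes the proof of the theorem. ∎

*Conclusion.* The edge and bulk kernels are universal because the kernel of the Fermi sea depends continuously on the rescaled potential, in the local sense of the Proposition. The only estimate on the orbitals that this requires is (13).

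The Proposition also applies in the regime of [8], where a locally bounded confining $V$ and the energy $\mu$ are fixed and $\hbar\to0$. Suppose that $V(\mathbf x)=\mu$ and that $V$ is differentiable at the single point $\mathbf x$, with nonzero gradient. Then $W_N(\mathbf a)=[V(\mathbf x+w\mathbf a)-V(\mathbf x)]/(w|\nabla V(\mathbf x)|)\to a_n$, and (4) follows. Being a compactness argument, our proof does not recover the error bounds obtained in [8] for $C^\infty$ potentials. Such bounds are not part of the statement in [5].

---

# Supplementary Material

## I. Determinantal form of the correlations

We recall the standard argument [2]. Let $\Psi_0=(N!)^{-1/2}\det[\psi_k(\mathbf x_i)]$ and expand the determinant along the first $n$ particles. The complementary minors are orthogonal in the remaining variables, and each has squared norm $(N-n)!$. Therefore

$$\frac{N!}{(N-n)!}\int|\Psi_0|^2\,d\mathbf x_{n+1}\cdots d\mathbf x_N=\sum_{\substack{S\subset\{1,\dots,N\}\\|S|=n}}\Big|\det_{i\le n,\ k\in S}\psi_k(\mathbf x_i)\Big|^2=\det_{i,j\le n}K_\mu(\mathbf x_i,\mathbf x_j).$$

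The last step is the Cauchy–Binet formula.

## II. Derivation of the interior estimate

Let $B_R$ be the ball of radius $R$ about the origin of $\mathbb R^D$, with $D=d+1$. Suppose that $v\in L^2(B_1)$ solves $\Delta v=Wv$ in the sense of distributions, with $|W|\le M$. We claim that $v$ is $C^1$ near the origin and that

$$|v(0)|+|\nabla v(0)|\le C(d,M)\,\|v\|_{L^2(B_1)}. \tag{17}$$

This is classical, and we include a proof for completeness.

Put $\varrho=1/(D+2)$. Let $G$ be the fundamental solution of $\Delta$, multiplied by a smooth cutoff that equals one near $0$ and is supported in $B_\varrho$. Then $\Delta G=\delta_0-\eta$ with $\eta\in C_c^\infty(B_\varrho)$, and so

$$v=\eta*v+G*(Wv)\qquad\text{on }B_{1-\varrho}. \tag{18}$$

Both $G$ and $\nabla G$ are $O(|X|^{1-D})$. They therefore belong to $L^1$, and to $L^\kappa$ with $1/\kappa=1-1/(2D)$. By Young's inequality, (18) turns a bound on $v$ in $L^\sigma(B_R)$ into a bound in $L^{\sigma'}(B_{R-\varrho})$, where $1/\sigma'=1/\sigma-1/(2D)$. The constant depends only on $d$ and $M$.

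Starting from $\sigma=2$ and $R=1$, after $D$ steps we have a bound in $L^\infty(B_{2\varrho})$. On $B_\varrho$, both (18) and its derivative $\nabla v=\nabla\eta*v+\nabla G*(Wv)$ are then sums of convolutions of an integrable function with a bounded one. They are continuous, and they satisfy (17).

Applied to a single term of (11), this also shows that each occupied orbital is $C^1$, so the pointwise values used above are well defined.

## III. Derivation of the edge kernel

We diagonalize $-\nabla^2+a_n$ by the transformation of Avron and Herbst [16]. The resulting phase space formula goes back to Balazs and Zipfel [17].

Write $\hat g(\mathbf q)=\int e^{-i\mathbf q\cdot\mathbf a}g(\mathbf a)\,d\mathbf a$, so that multiplication by $a_n$ becomes $i\partial_{q_n}$. Let $U$ be the unitary operator that multiplies $\hat g$ by $e^{i\Phi}$, where

$$\Phi(\mathbf q)=q_nq^2-\tfrac23q_n^3,\qquad \partial_{q_n}\Phi=q^2.$$

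It maps the Schwartz space onto itself, and on that space

$$U\,a_n\,U^{-1}=-\nabla^2+a_n. \tag{19}$$

Multiplication by $a_n$ has no eigenvalues and is essentially self-adjoint on the Schwartz space. The same is then true of $H=-\nabla^2+a_n$. Since $C_c^\infty$ is dense in the Schwartz space, $H$ is also essentially self-adjoint on $C_c^\infty$.

By (19), $e^{itH}=Ue^{ita_n}U^{-1}$, and $e^{ita_n}$ translates momenta by $t\mathbf n$. Moreover,

$$\Phi(\mathbf q+\tfrac t2\mathbf n)-\Phi(\mathbf q-\tfrac t2\mathbf n)=\int_{-t/2}^{t/2}|\mathbf q+s\mathbf n|^2\,ds=tq^2+\frac{t^3}{12}.$$

For $g,h\in C_c^\infty$, Plancherel's formula therefore gives

$$\langle h,e^{itH}g\rangle=\int\frac{d^dq}{(2\pi)^d}\ \hat h^*(\mathbf q+\tfrac t2\mathbf n)\ \hat g(\mathbf q-\tfrac t2\mathbf n)\ e^{itq^2+it^3/12}. \tag{20}$$

Let $f\in C_c^\infty(\mathbb R)$. Multiply (20) by $\hat f(t)/2\pi$ and integrate over $t$. By the Cauchy–Schwarz inequality in $\mathbf q$, the double integral converges absolutely, so the $t$ integral may be done first. Writing out $\hat h^*$ and $\hat g$, and setting $E=q^2+(a_n+b_n)/2$, we obtain

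$$\langle h,f(H)g\rangle=\int\frac{d^dq}{(2\pi)^d}\iint d\mathbf a\,d\mathbf b\ h^*(\mathbf a)\,g(\mathbf b)\,e^{i\mathbf q\cdot(\mathbf a-\mathbf b)}\,\sigma_f(E), \tag{21}$$

where

$$\sigma_f(E)=\int\frac{dt}{2\pi}\,\hat f(t)\,e^{itE+it^3/12}=\int \mathrm{Ai}(u)\,f(E-2^{-2/3}u)\,du.$$

The last equality holds because the Fourier transform of $\mathrm{Ai}$, as a tempered distribution, is $e^{i\tau^3/3}$.

Now let $f\ge0$ increase to the indicator function of $(-\infty,0)$. The left side of (21) tends to $\langle h,\theta(-H)g\rangle$. On the right,

$$\sigma_f(E)\to\mathrm{Ai}_1(2^{2/3}E),\qquad|\sigma_f(E)|\le\int_{2^{2/3}E}^\infty|\mathrm{Ai}(u)|\,du.$$

This bound decays faster than any power of $q$, uniformly for bounded $\mathbf a,\mathbf b$. By dominated convergence, and the change of variable $\mathbf q\to-\mathbf q$, the kernel of $\theta(-H)$ is (5). The same bound shows that this kernel is continuous.

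## IV. Edge density, and the Airy kernel in $d=1$

For $\mathbf a=\mathbf b$ and $z=a_n$, formula (5) reads

$$\mathcal K_{\rm edge}(\mathbf a,\mathbf a)=\int_0^\infty du\ \mathrm{Ai}(u+2^{2/3}z)\int_{2^{2/3}q^2<u}\frac{d^dq}{(2\pi)^d}.$$

The inner integral is over a ball of radius $2^{-1/3}\sqrt u$. It equals $u^{d/2}/[\Gamma(\frac d2+1)\,2^{4d/3}\pi^{d/2}]$, which gives (6).

For $d=1$ we have $\Phi=q^3/3$, so $U$ is convolution with $\mathrm{Ai}$. Reading off the kernel of $\theta(-H)=U\theta(-a)U^{-1}$,

$$\mathcal K_{\rm edge}(a,b)=\int_0^\infty\mathrm{Ai}(a+u)\,\mathrm{Ai}(b+u)\,du=\frac{\mathrm{Ai}(a)\mathrm{Ai}'(b)-\mathrm{Ai}'(a)\mathrm{Ai}(b)}{a-b}.$$

The second equality follows by differentiating the Wronskian of $\mathrm{Ai}(a+u)$ and $\mathrm{Ai}(b+u)$ in $u$.

## V. Linearization of a general potential

In our units $w=|\nabla V|^{-1/3}$, and condition (2) reads $w^4\|\operatorname{Hess}V\|\to0$. Consequently

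$$|\nabla w|\le\tfrac13\,w^4\,\|\operatorname{Hess}V\|\to0\qquad\text{as }|\mathbf x|\to\infty.$$

Integrating along rays gives $w(\mathbf x)=o(|\mathbf x|)$.

Fix $R>0$. The ball $|\mathbf y-\mathbf x|\le Rw(\mathbf x)$ then moves to infinity with $\mathbf x$. Since $\nabla w\to0$, we have $w(\mathbf y)/w(\mathbf x)\to1$ uniformly on this ball, and so $w(\mathbf x)^4\|\operatorname{Hess}V(\mathbf y)\|\to0$ uniformly on it.

As a function of $\mathbf a$, the left side of (16) thus has a Hessian that tends to zero uniformly on $|\mathbf a|\le R$. At $\mathbf a=0$ it vanishes, and its gradient is $w^3\nabla V=\mathbf n$. Taylor's formula gives (16).
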